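# Best-Case Composition of Approximate Probabilistic Relations for General MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ general Markov decision processes are related to their abstractions by $\delta$-lifted relations, the composition rule of Lavaei, Soudjani and Zamani essentially adds up the errors. We determine, up to absolute constants, the largest possible improvement when the relation, the lifting and the interface are designed jointly for the network. The subsystems have independent noises, and each must meet its own output tolerance. Each is assumed to have *loss rate* at least $\rho\in(0,1/2]$: under every step-by-step lifting, even with the most favourable internal inputs, it separates from its abstraction at asymptotic rate at least $\rho$. With $L=\log(1/\rho)$, the smallest error of a relation over all such networks has order $\rho$ for $N\le L$, order $\rho\sqrt{(N/L)\log(eN/L)}$ for $L\le N\le\rho^{-2}$, and order one afterwards. For each $\rho$, copies of one finite subsystem attain this order for all $N$. If the failure probability may depend on the state, the smallest loss rate of such a network has order $\min\{1,\rho+N\rho^2\}$, and scalar integrators with bounded noise attain it. In the best case, therefore, relations can compose about $\log(1/\rho)$ subsystems at a constant multiple of the cost of one, whereas state-dependent guarantees can compose about $1/\rho$.

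## 1. Introduction

**Motivations.** An $(\epsilon,\delta)$-approximate probabilistic relation couples a general Markov decision process (gMDP) with an abstraction. Related states have $\epsilon$-close outputs, and each transition preserves the relation with probability at least $1-\delta$. Lavaei, Soudjani and Zamani [1, Theorem 4.3] showed that compatible relations for $N$ subsystems give a relation for their network, with

$$\delta=1-\prod_{i=1}^N(1-\delta_i).\tag{1.1}$$

The resulting guarantee on trajectories decays exponentially in the product of the network size and the horizon.

The rule is exact in the worst case, for instance when the abstraction has a single state and the subsystems break down independently. Its proof, however, uses a product relation, a product lifting and local interfaces, and the definition requires none of these. A joint lifting can make the subsystems fail together while leaving the noises independent within each of the two networks. We ask how much this freedom can gain when no subsystem can be improved on its own.

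**Related literature.** Approximate probabilistic simulation was studied in [2], and $\delta$-lifted relations for gMDPs were introduced in [3]. Tight bounds on the accumulation of error over time are given in [4]. The lifting for a single linear system is optimized in [5]. Compositional upper bounds for bisimulation metrics appear in [6], and [7] identifies such metrics with optimal transport over step-by-step couplings. Our question calls for inequalities in the opposite direction to those of [1, 6].

The closest results of this kind are static. Kontorovich [8] proved that product measures whose factors are at total variation distances $\rho_i$ are at distance at least $c\min\{1,(\sum_i\rho_i^2)^{1/2}\}$, and that this order is attained. This settles our question for memoryless, uncontrolled systems whose states must agree exactly. Yu [9] found the asymptotics of Strassen's coupling problem for powers of two fixed measures. Gains from correlating failures are also familiar from parallel repetition of games [10].

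**Our Contributions.** We measure the unavoidable error of a subsystem by its loss rate (Definition 3.2). It is computed at the tolerance that the subsystem must meet in the network, with favourable internal inputs. For networks of $N$ subsystems with independent noises and loss rates at least $\rho\in(0,1/2]$, we prove the following.

1. Every relation for the network has
$$\delta\ge c\min\big\{1,\rho\sqrt{N/\kappa}\big\},$$
where $\kappa$ is the least $k\in\{1,\dots,N\}$ with $(eN/k)^k\ge1/\rho$, or $N$ if there is none (Theorem 4.1). The relation, the lifting and the interface are arbitrary.

2. Some finite networks attain this order, for every $N$ and $\rho$ (Theorem 5.1 and Corollary 5.2). Hence the square-root lower bound of [8] does not extend to gMDPs. For $N\le\rho^{-2}$, it fails by a factor of order exactly $\sqrt\kappa$.

3. Without a uniform bound on the one-step error, the network still has loss rate at least $\max\{\rho,1-(1-\rho^2)^{N/2}\}$ (Theorem 4.3). Linear systems attain this order (Theorem 6.1). Both results also cover unequal loss rates.

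**Recent Works.** Total variation between product measures is studied further in [11]. For two sums of independent Bernoulli variables with coordinatewise ordered parameters, [12] bounds total variation from below in terms of the standardized difference of the means. Our Lemmas 4.2 and 5.3 concern a related trade-off without any ordering, which is where $\kappa$ arises. Compositional bisimulations with moment guarantees are constructed in [13]. We know of no earlier general lower bound on the composition of lifted relations for controlled systems.

**Organization.** Section 2 fixes the model, and Section 3 defines loss rates. Section 4 states the lower bounds. Section 5 constructs networks with optimal relations. Section 6 treats a network of integrators. The proofs are in the Appendix.

## 2. General Markov Decision Processes

### 2.1. Preliminaries and Notations

All spaces are Polish. We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

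A *lifting* of probability measures $\mu,\hat\mu$ is a measure $\mathscr L$ with marginals $\mu$ and $\hat\mu$. On a common space, some lifting gives the diagonal mass $1-\mathrm{TV}(\mu,\hat\mu)$. We use the standard inequality

$$\mathrm{TV}\Big(\bigotimes_i\mu_i,\bigotimes_i\hat\mu_i\Big)^2\le1-\prod_i\Big(\int\sqrt{d\mu_i\,d\hat\mu_i}\Big)^2.\tag{2.1}$$

For a bounded function $f\ge0$ on $X\times\hat X$, let

$$\mathsf D(f;\mu,\hat\mu)=\inf\Big\{\int\phi\,d\mu+\int\psi\,d\hat\mu\;:\;f(x,\hat x)\le\phi(x)+\psi(\hat x)\ \text{ for all }x,\hat x\Big\},$$

where $\phi,\psi$ are nonnegative, bounded and Borel. For Borel $f$, Kantorovich duality [14] states that

$$\mathsf D(f;\mu,\hat\mu)=\sup_{\mathscr L}\int f\,d\mathscr L,\tag{2.2}$$

with the supremum over all liftings. The dual form lets us avoid measurability assumptions on value functions.

### 2.2. Subsystems and Networks

We use the model of [1]. A gMDP $\Sigma=(X,W,U,\pi,T,Y,h)$ has states $x\in X$, internal inputs $w\in W$ and external inputs $\nu\in U$. Its initial law is $\pi$, its transition kernel is $T(\cdot\mid x,w,\nu)$, and its output map is $h:X\to Y$. Hats denote the corresponding objects of an abstraction, and primes denote next states.

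In a network of $\Sigma_1,\dots,\Sigma_N$, the internal inputs are functions $w_i=g_i(x)$ of the current state, the external input space is $\prod_iU_i$, and

$$T(\cdot\mid x,\nu)=\bigotimes_{i=1}^N T_i(\cdot\mid x_i,g_i(x),\nu_i).$$

The abstract network is formed in the same way, with maps $\hat g_i$. Neither network has internal inputs.

## 3. Lifted Relations and Loss Rates

Fix a set $G\subseteq X\times\hat X$ of acceptable pairs, typically $G=\{\|h(x)-\hat h(\hat x)\|\le\epsilon\}$. Fix also a nonempty relation $\mathscr R_w\subseteq W\times\hat W$, which is omitted when there are no internal inputs.

**Definition 3.1.** A *$(G,\delta)$-relation* is a nonempty Borel set $\mathscr R\subseteq G$ with the following property. For all $(x,\hat x)\in\mathscr R$, $(w,\hat w)\in\mathscr R_w$ and $\hat\nu\in\hat U$, there are $\nu\in U$ and a lifting $\mathscr L$ of $T(\cdot\mid x,w,\nu)$ and $\hat T(\cdot\mid\hat x,\hat w,\hat\nu)$ such that $\mathscr L(\mathscr R)\ge1-\delta$.

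The $(\epsilon,\delta)$-relations of [1, 3] also require a measurable choice of liftings, related initial laws, and an interface that does not read $w$. Our lower bounds do not need these conditions. The relations we construct satisfy them.

**Definition 3.2.** Put $V_0=\mathbf 1_G$ and

$$V_{t+1}(x,\hat x)=\mathbf 1_G(x,\hat x)\sup_{(w,\hat w)\in\mathscr R_w}\ \inf_{\hat\nu}\ \sup_{\nu}\ \mathsf D\big(V_t;\,T(\cdot\mid x,w,\nu),\hat T(\cdot\mid\hat x,\hat w,\hat\nu)\big).$$

The *loss rate* of the pair $(\Sigma,\widehat\Sigma)$ is $1-\lim_{t\to\infty}(\sup V_t)^{1/t}$.

The recursion is monotone and positively homogeneous. Hence $\sup V_t$ is submultiplicative and the limit exists.

This is a safety version of the recursion used for bisimulation metrics [7]. For finite gMDPs, $V_t$ is the largest probability of staying in $G$ for $t$ steps that can be guaranteed against all abstract inputs. The designer chooses the interface, the lifting and the internal inputs at every step.

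If $\mathscr R$ is a $(G,\delta)$-relation, induction and (2.2) give

$$V_t\ge(1-\delta)^t\quad\text{on }\mathscr R.\tag{3.1}$$

So the loss rate is at most $\delta$. It equals $\delta$ when no other choice of liftings improves the decay rate behind the closeness guarantee of [1, Theorem 3.5].

**Remark 3.3.** A lower bound that grows with $N$ cannot be based only on the smallest local $\delta_i$. Let the abstraction have one state. Let the subsystem start at level $N$, and let it move from level $j\ge1$ to level $j-1$ with probability $p$ and to a safe absorbing state otherwise. Only level $0$ is unacceptable. Every local relation containing the initial pair has error at least $p$.

Yet $N$ copies also have a relation with error $p$. It requires that, for some $j\ge1$, at most $j$ copies are at level $j$ and all others are safe. The local loss rate here is zero, so the local error $p$ only reflects the conservatism of Definition 3.1.

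## 4. Lower Bounds for Interconnected gMDPs

Give subsystem $i$ an acceptable set $G_i$ and an internal-input relation $\mathscr R_{w_i}$. Denote its value functions by $V_{i,t}$ and its loss rate by $\rho_i$. For the network we always take $G=\prod_iG_i$ and assume

$$(g_i(x),\hat g_i(\hat x))\in\mathscr R_{w_i}\qquad\text{for all }(x,\hat x)\in G,\ i\in[N].\tag{4.1}$$

Its value functions and loss rate are $V_t$ and $\rho_{\rm net}$.

Condition (4.1) always holds with $\mathscr R_{w_i}=W_i\times\hat W_i$, and smaller relations can only increase $\rho_i$. To cover a Euclidean tolerance $\epsilon$ on the network output, let each $G_i$ impose tolerance $\epsilon$ on the $i$th external output.

### 4.1. Relations with a Uniform Error

For $\rho\in(0,1]$, define

$$\kappa(N,\rho)=\min\big(\{k\in[N]:(eN/k)^k\ge1/\rho\}\cup\{N\}\big).$$

With $L=\log(1/\rho)$ and $\rho\le1/2$, we have

$$\kappa(N,\rho)=N\ \text{ if }N\le L,\qquad\kappa(N,\rho)\asymp1+\frac{L}{\log(eN/L)}\ \text{ if }N\ge L.\tag{4.2}$$

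Indeed, $J(s)=s\log(eN/s)$ increases on $(0,N]$ to $J(N)=N$. If $N\ge L$, then $s=L/\log(eN/L)$ satisfies $J(s/8)<L\le J(s)$.

**Theorem 4.1.** *There are absolute constants $c,C,\delta_0>0$ such that the following holds under (4.1). If the network has a $(G,\delta)$-relation with $0<\delta\le\delta_0$, then*

$$\sum_{i=1}^N\rho_i\le C\delta\sqrt{N\kappa(N,\delta)}.$$

*If $\rho_i\ge\rho>0$ for all $i$, then every $(G,\delta)$-relation for the network satisfies*

$$\delta\ge c\min\Big\{1,\ \rho\sqrt{N/\kappa(N,\rho)}\Big\}.$$

The proof follows the infimum of $\sum_i\log V_{i,t}$ over the relation. In the long run it must decrease by at least $\sum_i\rho_i$ per step. The next lemma bounds its decrease in one step.

**Lemma 4.2.** *Let $(\Phi_i)_{i\in[N]}$ and $(\Psi_i)_{i\in[N]}$ be nonnegative random vectors on one probability space, each with independent coordinates. The two vectors may depend on each other arbitrarily. Suppose that $v_i=\mathbb E\Phi_i+\mathbb E\Psi_i\in(0,\infty)$, that $0<\delta\le\delta_0$, and that*

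$$\mathbb P\Big\{\sum_i\log\frac{\Phi_i+\Psi_i}{v_i}\ge r\Big\}\ge1-\delta.$$

*Then $r\le C\delta\sqrt{N\kappa(N,\delta)}$.*

### 4.2. State-Dependent Guarantees

A relation is charged for its worst state at every step. A general strategy may accept a large risk in states that it rarely visits. The next theorem limits all such strategies, at every horizon.

**Theorem 4.3.** *Assume (4.1). Let $t\ge1$ and $z=(z_1,\dots,z_N)\in G$, and write $V_{i,t}(z_i)=(1-r_i)^t$ with $r_i\in[0,1]$. Then*

$$V_t(z)^{1/t}\le\min\Big\{1-\max_ir_i,\ \prod_{i=1}^N\sqrt{1-r_i^2}\Big\}.$$

*Consequently,*

$$\rho_{\rm net}\ge\max\Big\{\max_i\rho_i,\ 1-\prod_i\sqrt{1-\rho_i^2}\Big\}\ge c\min\Big\{1,\ \max_i\rho_i+\sum_i\rho_i^2\Big\}.\tag{4.3}$$

## 5. Construction of Networks with Optimal Relations

### 5.1. A Finite Subsystem

Let $\rho\in(0,1/2]$ be rational. Choose an integer $K\ge8\rho^{-3}$ such that $K(1-\rho)/2$ is an integer. Let $\mathcal F_m$ be the finite set of functions $[K]\to K^{-1}\mathbb Z\cap[0,m]$, and let $\bar\phi$ denote the average of $\phi\in\mathcal F_m$. The noises $\varsigma$ and $\hat\varsigma$ are uniform on $[K]$.

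The abstraction has no inputs. Its state is $(a,\hat y)\in[K]^2$, its output is $\hat y$, and

$$a'=\hat\varsigma,\qquad\hat y'=a.$$

The concrete system has state $(\beta,y)\in\mathcal F_2\times\{0,\dots,K\}$ and output $y$. Its external input is $(j,\phi,\psi)\in[K]\times\mathcal F_1\times\mathcal F_1$, and

$$\beta'(\cdot)=\phi(\varsigma)+\psi(\cdot),\qquad y'=\begin{cases}j&\text{if }\beta(j)\ge\frac12\text{ and }\bar\phi+\bar\psi\le(1-\rho)\beta(j),\\0&\text{otherwise.}\end{cases}\tag{5.1}$$

Initially $\beta\equiv1$ and $a=y=\hat y=1$. A pair of states is acceptable when $y=\hat y$.

One can read $\beta(a)$ as a capital. To reproduce the next abstract output, the system must hold at least $1/2$ and pay a fraction $\rho$ of its capital. It may then place a fair bet on the two noises.

### 5.2. Establishing the Relation

**Theorem 5.1.** *The subsystem (5.1) has a $(0,\rho)$-relation with its abstraction, and its loss rate is exactly $\rho$. For every $N$, the network of $N$ unconnected copies has a $(0,\delta)$-relation with*

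$$\delta\le C\rho\sqrt{N/\kappa(N,\rho)}.$$

Let $\Delta(N,\rho)$ be the infimum of $\delta$ over all $(G,\delta)$-relations of all networks of $N$ subsystems that satisfy (4.1) and $\min_i\rho_i\ge\rho$.

**Corollary 5.2.** *For all $N\ge1$ and $\rho\in(0,1/2]$, with $L=\log(1/\rho)$,*

$$\Delta(N,\rho)\asymp\begin{cases}\rho,&N\le L,\\[2pt]\rho\sqrt{\dfrac NL\log\dfrac{eN}L},&L\le N\le\rho^{-2},\\[6pt]1,&N\ge\rho^{-2}.\end{cases}$$

The relation in Theorem 5.1 keeps the capital deficits in a Euclidean ball. To stay in the ball, the bets must produce a gain along the inward normal with probability $1-\delta$, while moving very little in the other directions. The following lemma supplies such bets.

**Lemma 5.3.** *Let $N\ge2$, let $k\in[N]$ be odd, and let $r>0$ satisfy*

$$\theta:=r\big(120\sqrt{N/k}\big)^k\le\frac1{16k}.$$

*There are jointly distributed random vectors $\xi,\hat\xi\in[-4,4]^N$, each with independent centred coordinates, such that with probability at least $1-2r/\sqrt{Nk}$,*

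$$\sum_{l=1}^N(\xi_l-\hat\xi_l)=r\qquad\text{and}\qquad\|\xi-\hat\xi\|\le49k\sqrt N\,\theta.$$

## 6. Case Study

Consider $N$ unconnected integrators whose abstractions neglect biases $b_i\in(0,1]$:

$$\Sigma_i:\ x_i'=x_i+b_i+\varsigma_i,\qquad\widehat\Sigma_i:\ \hat x_i'=\hat x_i+\hat\varsigma_i.\tag{6.1}$$

The noises have density $\cos^2(\pi s/2)$ on $[-1,1]$. The outputs are the states, and $G_i=\{|x_i-\hat x_i|\le1\}$.

**Theorem 6.1.** *The network (6.1) has the following properties.*

1. *The set $\{x_i=\hat x_i\}$ is a $(G_i,b_i)$-relation, and $b_i/5\le\rho_i\le b_i$.*
2. *The set $\{x=\hat x\}$ is a $(G,\delta)$-relation with $\delta\le\frac\pi2\|b\|$.*
3. *Suppose $\gamma:=\|b\|_\infty+8\pi^2\|b\|^2<1$. There is a Borel state-dependent lifting under which the pair, started with $x-\hat x=-b/\|b\|_\infty$, stays in $G$ for $t$ steps with probability at least $(1-\gamma)^t$, for all $t$. Moreover, $\rho_{\rm net}\le\gamma$.*

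Together with (4.3), this gives

$$\rho_{\rm net}\asymp\min\Big\{1,\ \max_i\rho_i+\sum_i\rho_i^2\Big\}$$

for every choice of the biases. Taking $b_i=5\rho$ shows that the smallest loss rate of a network with all $\rho_i\ge\rho$ has order $\min\{1,\rho+N\rho^2\}$. For $\rho>1/5$, this already follows from (4.3).

### 6.1. Comparison

Take $b_i=1/N$. Then $\rho_i\ge1/(5N)$ and $\kappa(N,1/(5N))\le2$. Theorems 4.1, 4.3 and 6.1 determine the best performance of three methods on this one network.

| Method | Best error per step |
|---|---|
| Local relations composed by (1.1) | $\asymp1$ |
| An arbitrary relation for the network | $\asymp N^{-1/2}$ |
| An arbitrary strategy of liftings (loss rate) | $\asymp N^{-1}$ |

The product construction loses a factor of order $\sqrt N$. The uniform error in the definition of a relation loses a second such factor, which no choice of relation within $G$ can recover.

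## 7. Discussion

We have found the best-case order of the composition error, both for lifted relations and for general step-by-step liftings. The constructions show what some networks permit, while (1.1) remains exact for others.

The lower bounds have two limits of scope. They concern guarantees obtained by lifting one transition at a time, and they do not bound the distance between the laws of entire output trajectories. They also use favourable internal inputs, so they give no information when those inputs can remove the local losses. Bounds that exploit a particular interconnection graph remain to be found.

## References

[1] A. Lavaei, S. Soudjani, M. Zamani. Compositional abstraction-based synthesis of general MDPs via approximate probabilistic relations. arXiv:1906.02930, 2019.

[2] J. Desharnais, F. Laviolette, M. Tracol. Approximate analysis of probabilistic processes: logic, simulation and games. *QEST*, 2008.

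[3] S. Haesaert, S. Soudjani, A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM J. Control Optim.* 55, 2017.

[4] G. Bian, A. Abate. On the relationship between bisimulation and trace equivalence in an approximate probabilistic context. *FoSSaCS*, 2017.

[5] B. C. van Huijgevoort, S. Haesaert. Similarity quantification for linear stochastic systems: a coupling compensator approach. *Automatica* 144, 2022.

[6] D. Gebler, K. G. Larsen, S. Tini. Compositional bisimulation metric reasoning with probabilistic process calculi. *Log. Methods Comput. Sci.* 12, 2016.

[7] S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.

[8] A. Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368, 2024.

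[9] L. Yu. Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051, 2019.

[10] R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.* 40, 2011.

[11] A. Avital, A. Kontorovich, R. Vershynin, G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.

[12] A. Kontorovich. TV homogenization inequalities. arXiv:2601.04079, 2026.

[13] S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.

[14] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 1984.

[15] S. Janson. *Gaussian Hilbert Spaces*, Chapter 5. Cambridge University Press, 1997.

[16] I. Diakonikolas, D. M. Kane, A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016.

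[17] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.

[18] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[19] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, E. Teller. Equation of state calculations by fast computing machines. *J. Chem. Phys.* 21, 1953.

[20] T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.

## Appendix

**Local test functions.** Both lower bounds use the following consequence of Definition 3.2 and (4.1). Fix $z\in G$, $t\ge0$ and numbers $v_i>V_{i,t+1}(z_i)$. There is an abstract input $\hat\nu$ such that, for every $\nu$, there are bounded Borel functions $\phi_i,\psi_i\ge0$ with

$$V_{i,t}(x_i',\hat x_i')\le\phi_i(x_i')+\psi_i(\hat x_i')\ \text{ everywhere},\qquad\mathbb E\phi_i(x_i')+\mathbb E\psi_i(\hat x_i')=v_i.\tag{A.1}$$

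The expectations refer to the transitions from $z$ under $\nu$ and $\hat\nu$. To obtain (A.1), choose each $\hat\nu_i$ nearly optimal for the internal inputs determined by $z$. This gives functions whose total mean is below $v_i$, and we add a constant to $\phi_i$.

Applying (A.1) for a single index gives, by induction on $t$,

$$V_t(z)\le V_{i,t}(z_i)\qquad\text{for all }i,t,z.\tag{A.2}$$

**Proof (Lemma 4.2).** By scaling, assume $v_i=1$. We may also assume $r>0$ and $\delta_0\le1/2$.

*Step 1: reduction to sums.* Let $\chi(s)=s$ on $[0,1]$ and $\chi(s)=1+\log s$ for $s\ge1$. This function is concave and subadditive, and $1+\log s\le\chi(s)\le s$. Put

$$A_i=\chi(\Phi_i)-\mathbb E\chi(\Phi_i),\qquad B_i=\chi(\Psi_i)-\mathbb E\chi(\Psi_i).$$

Then $A_i+B_i\ge\max\{-1,\log(\Phi_i+\Psi_i)\}$. Also $e^{|A_i|}\le e(1+\Phi_i)$, and likewise for $B_i$, so

$$\mathbb Ee^{|A_i|}\le2e,\qquad\mathbb Ee^{|B_i|}\le2e.\tag{A.3}$$

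Taking the expectation of $\sum_i(A_i+B_i)$ gives $0\ge(1-\delta)r-\delta N$. Hence $r\le2\delta N$.

Write $\kappa=\kappa(N,\delta)$. The last bound proves the lemma when $\kappa\ge c_0N$, where $c_0$ is a small absolute constant fixed in Step 4. From now on assume $\kappa<c_0N$, and put $k=24\kappa<N$.

*Step 2: the variances nearly agree.* Set

$$S=N^{-1/2}\sum_iA_i,\qquad\hat S=-N^{-1/2}\sum_iB_i,\qquad D=S-\hat S,\qquad\alpha=r/\sqrt N.$$

By independence and (A.3), the fourth moments of $S$ and $\hat S$, and hence of $D$, are at most $C$. Since $\mathbb ED=0$ and $\mathbb P\{D<\alpha\}\le\delta$,

$$\|D\|_{L^1}=2\,\mathbb E(-D)_+\le2\sqrt\delta\,\|D\|_{L^2}.$$

Hölder's inequality $\|D\|_{L^2}^3\le\|D\|_{L^1}\|D\|_{L^4}^2$ now gives $\|D\|_{L^2}\le C\delta^{1/4}$. With $\sigma^2=\mathbb ES^2\le C$, it follows that

$$\alpha\le C\delta^{1/4},\qquad|\sigma^2-\mathbb E\hat S^2|\le C\delta^{1/4}.\tag{A.4}$$

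*Step 3: polynomial approximation.* Let $Z$ be a standard normal variable independent of everything else, and define

$$H(s)=\mathbb P\{S+Z\le s\}-\mathbb P\{\hat S+\alpha+Z\le s\}.$$

This function is continuous and integrable, with $H\le\delta$ and $\int H=\alpha$. Put $v=1+\sigma^2$. Its Fourier transform is

$$\widetilde H(\zeta)=\int e^{\mathrm i\zeta s}H(s)\,ds=e^{-v\zeta^2/2}F(\zeta),\qquad F(\zeta)=e^{\sigma^2\zeta^2/2}\,\frac{\mathbb Ee^{\mathrm i\zeta(\hat S+\alpha)}-\mathbb Ee^{\mathrm i\zeta S}}{\mathrm i\zeta}.$$

By (A.3), $F$ is analytic on $|\zeta|<\sqrt N$, and $F(0)=\alpha$. Let

$$\tau=\max\{(k/N)^{1/6},\delta^{1/8}\},\qquad R=\sqrt k/\tau.$$

Then $1\le R<\sqrt N$. For complex $|u|\le1$, Taylor expansion and (A.3) give

$$\big|e^{u^2\mathbb EA_i^2/2}\,\mathbb Ee^{\mathrm iuA_i}\big|\le e^{C|u|^3},$$

and the same holds for $B_i$. Multiply these bounds, use (A.4), and apply the maximum principle. This yields

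$$\max_{|\zeta|\le R}|F(\zeta)|\le2\exp\big(CR^3/\sqrt N+C\delta^{1/4}R^2\big)\le C^k.$$

The $j$th Taylor coefficient of $F$ therefore has modulus at most $C^kR^{-j}$. Let $F_k$ consist of the terms of degree less than $k$. For every real $\zeta$,

$$\big|\widetilde H(\zeta)-e^{-v\zeta^2/2}F_k(\zeta)\big|\le e^{-\zeta^2/2}\,(C|\zeta|/R)^k.\tag{A.5}$$

For $|\zeta|\le R/2$, this follows by summing the tail of the Taylor series. For $|\zeta|\ge R/2$, it follows from $|F_k(\zeta)|\le2C^k(2|\zeta|/R)^k$ and $|\widetilde H(\zeta)|\le4e^{-\zeta^2/2}$.

Let $\varphi_v$ be the density of $\mathcal N(0,v)$. The function $e^{-v\zeta^2/2}F_k(\zeta)$ is the transform of $p\varphi_v$ for a real polynomial $p$ of degree less than $k$, and $\int p\varphi_v=\alpha$. Integrating (A.5) bounds $\sup|H-p\varphi_v|$ by $(C\sqrt k/R)^k$. Thus, for an absolute constant $C_1\ge2$,

$$p\varphi_v\le\delta+(C_1\tau)^k\quad\text{on }\mathbb R.$$

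*Step 4: the remainder.* Choose $c_0$ and $\delta_0$ small enough that $C_1\tau\le\sqrt\tau$ and $N/k\ge(eN/\kappa)^{1/2}$. Since $\kappa<N$, its definition gives

$$(C_1\tau)^k\le\max\{(k/N)^{2\kappa},\delta^{k/16}\}\le\max\{(eN/\kappa)^{-\kappa},\delta\}\le\delta.$$

Hence $p\varphi_v\le2\delta$.

*Step 5: localization.* Gaussian hypercontractivity [15] states that $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ for a polynomial of degree at most $k$, with norms taken under $\varphi_v$. By Hölder's inequality, $\|p\|_{L^2}\le3^k\|p\|_{L^1}$.

Let $I=[-3\sqrt{vk},3\sqrt{vk}]$. Its complement has Gaussian measure at most $e^{-9k/2}$. By Cauchy–Schwarz,

$$\int_{I^c}|p|\varphi_v\le(3e^{-9/4})^k\|p\|_{L^1}\le\tfrac12\|p\|_{L^1}.$$

So $\int_{I^c}|p|\varphi_v\le\int_I|p|\varphi_v$, and therefore

$$\alpha=\int p\varphi_v\le\int_I(p+|p|)\varphi_v\le4\delta|I|\le C\delta\sqrt\kappa.$$

Multiplying by $\sqrt N$ completes the proof. ∎

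**Proof (Theorem 4.1).** Let $\mathscr R$ be a $(G,\delta)$-relation with $0<\delta\le\delta_0$. Put

$$m_t=\inf_{z\in\mathscr R}\sum_i\log V_{i,t}(z_i).$$

By (3.1) and (A.2), these numbers are finite, and $m_0=0$.

Fix $z\in\mathscr R$ and $v_i>V_{i,t+1}(z_i)$, and choose $\hat\nu$ as in (A.1). The relation supplies an input $\nu$ and a lifting under which $z'\in\mathscr R$ with probability at least $1-\delta$. On that event, the test functions for this $\nu$ satisfy

$$\sum_i\log\big(\phi_i(x_i')+\psi_i(\hat x_i')\big)\ge m_t.$$

Both marginals of the lifting are product measures, so Lemma 4.2 applies. It gives

$$m_t-\sum_i\log v_i\le M,\qquad M:=C\delta\sqrt{N\kappa(N,\delta)}.$$

Let $v_i\downarrow V_{i,t+1}(z_i)$ and take the infimum over $z$. Then $m_{t+1}\ge m_t-M$, so $\sum_i\log\sup V_{i,t}\ge-tM$. Dividing by $t$ and passing to the limit gives

$$\sum_i\rho_i\le-\sum_i\log(1-\rho_i)\le M.$$

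For the second assertion, (3.1) and (A.2) give $\delta\ge\rho$, so $\kappa(N,\delta)\le\kappa(N,\rho)$. Either $\delta>\delta_0$, or the first assertion gives $N\rho\le C\delta\sqrt{N\kappa(N,\rho)}$. ∎

**Proof (Theorem 4.3).** The bound by $1-\max_ir_i$ is (A.2). For the product bound, put $\Lambda_0(u)=\min\{u,1\}$ and, for $t\ge1$,

$$\Lambda_t(u)=u\,(2-u^{1/t})^t\ \text{ on }[0,1],\qquad\Lambda_t(u)=1\ \text{ for }u\ge1.$$

For $t\ge1$ and $s\in(0,1)$, we have $\Lambda_t'(s^t)=2(1-s)(2-s)^{t-1}$. Thus each $\Lambda_t$ is continuous, nondecreasing and concave. We prove by induction that

$$V_t(z)^2\le\prod_i\Lambda_t\big(V_{i,t}(z_i)\big).\tag{A.6}$$

This is clear for $t=0$ and for $z\notin G$.

Let $v\in(0,1)$, $s=v^{1/(t+1)}$ and $\lambda=2(1-s)/v$. The tangent to $\Lambda_t$ at $s^t$ gives

$$\Lambda_t(u)\le v(2-s)^{t-1}(1+\lambda u)\qquad(u\ge0).$$

This also holds for $t=0$, when the right side is a line through $(1,1)$ with slope in $[0,1]$. For $\phi,\psi\ge0$ it follows that

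$$\Lambda_t(\phi+\psi)\le v(2-s)^{t-1}(1+\lambda\phi)(1+\lambda\psi).\tag{A.7}$$

If $\mathbb E\phi+\mathbb E\psi=v$, the arithmetic–geometric mean inequality gives

$$v(2-s)^{t-1}(1+\lambda\mathbb E\phi)(1+\lambda\mathbb E\psi)\le v(2-s)^{t+1}=\Lambda_{t+1}(v).\tag{A.8}$$

Now fix $z\in G$ and $v_i>V_{i,t+1}(z_i)$. Take $\hat\nu$ from (A.1), and let $\nu$ be arbitrary. Apply (A.7) and (A.8) to the indices with $v_i<1$, and use $\Lambda_t\le1$ for the others. By the induction hypothesis and independence, there are positive bounded product functions $f,\hat f$ with

$$V_t(x',\hat x')^2\le f(x')\hat f(\hat x'),\qquad\mathbb Ef\cdot\mathbb E\hat f\le\prod_i\Lambda_{t+1}(v_i).$$

For every $\eta>0$, we have $V_t\le(\eta f+\eta^{-1}\hat f)/2$. Optimizing over $\eta$ shows that the functional $\mathsf D$ in Definition 3.2 is at most $(\mathbb Ef\,\mathbb E\hat f)^{1/2}$. Taking the supremum over $\nu$ and letting $v_i\downarrow V_{i,t+1}(z_i)$ proves (A.6) for $t+1$.

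Since $\Lambda_t((1-r)^t)=(1-r^2)^t$, the finite-horizon bound follows. Take suprema over $z$ and let $t\to\infty$ to obtain the first inequality in (4.3). The second follows from $1-s\le e^{-s}$. ∎

**Proof (Lemma 5.3).** We first construct two sums of independent signs that are close in total variation and whose means differ by $r$. As in work on Poisson binomial distributions such as [16], we use the roots of their generating polynomials. We then smooth the signs and couple them conditionally on their sum.

*Step 1: the perturbation.* Let $S$ be a sum of $N$ independent fair signs, and put $M=\|S\|_{L^{k+1}}\ge1$. Write $k+1=2j$. Counting the terms in which $j$ distinct signs each occur twice gives

$$\mathbb ES^{2j}\ge\binom Nj\frac{(2j)!}{2^j}\ge\Big(\frac{2jN}{e^2}\Big)^j.$$

Hence $M\ge\sqrt{Nk}/e$. Put $\lambda=r/M^{k+1}$, and define the signed measure

$$\eta(\{s\})=\lambda s^k\,\mathbb P\{S=s\}.$$

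It has total mass zero because $k$ is odd. Its first moment is $r$, and $\sum_s|\eta(\{s\})|\le r/M$.

Its moment generating function is $\lambda(d/du)^k\cosh^Nu$. With $q=\tanh u$,

$$\frac d{du}\big(q^l\cosh^Nu\big)=\big((N-l)q^{l+1}+lq^{l-1}\big)\cosh^Nu.$$

So this generating function equals $\lambda R(q)\cosh^Nu$, where $R$ has degree at most $k$ and nonnegative coefficients with sum $N^k$. Moreover, $R(0)=0$ and

$$\lambda N^k\le r\big(e\sqrt{N/k}\big)^k<\theta(16e)^{-k},\tag{A.9}$$

since $16e^2<120$.

*Step 2: realizing it with independent signs.* Put $m_l=l/(4k)$ for $l\le k$, and define

$$P(s)=\prod_{l=1}^k(s+m_l),\qquad\hat P(s)=P(s)+\lambda s^kR(1/s).$$

Both are monic polynomials of degree $k$, and $|\hat P-P|\le\lambda N^k$ on $[-1,1]$. Since $\theta\le1/(16k)$, at $s=-m_l\pm\theta$ we have

$$|P(s)|\ge\theta\,\frac{(l-1)!\,(k-l)!}{(8k)^{k-1}}\ge\theta\,\frac{(k-1)!}{(16k)^{k-1}}\ge\theta(16e)^{-k}.$$

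By (A.9), $\hat P$ changes sign on each of the $k$ disjoint intervals $[-m_l-\theta,-m_l+\theta]$. Thus $\hat P(s)=\prod_{l\le k}(s+\hat m_l)$, with $|\hat m_l-m_l|\le\theta$ and $|\hat m_l|<1/3$.

Set $m_l=\hat m_l=0$ for $k<l\le N$. Then

$$\prod_l(1+\hat m_lq)-\prod_l(1+m_lq)=\lambda R(q).$$

A sign with mean $m$ has moment generating function $(1+mq)\cosh u$. Therefore the laws of the sums of independent signs with means $(\hat m_l)$ and $(m_l)$ differ by exactly $\eta$. In particular, $\sum_l(\hat m_l-m_l)=r$, and the two laws are at total variation distance at most $r/(2M)\le2r/\sqrt{Nk}$.

*Step 3: smoothing.* Add to every sign an independent variable with density $(2-|s|)_+/4$. Let $\mu,\hat\mu$ be the resulting product measures on $[-3,3]^N$. The laws of their coordinate sums remain within total variation distance $2r/\sqrt{Nk}$.

A smoothed sign with mean $m$ has a piecewise linear density, with values $0,\frac{1-m}4,\frac{1+m}4,0$ at $-3,-1,1,3$. For $|m|\le1/3$, it is concave on its support. Hence $\mu$ is log-concave. Comparing these values also gives $e^{-2k\theta}\le d\hat\mu/d\mu\le e^{2k\theta}$.

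For $|s|<3N$, let $\mu_s,\hat\mu_s$ be the conditional laws on the slice $\{x\in[-3,3]^N:\sum_lx_l=s\}$. Put $\tau=8k\theta$. Since $e^{4k\theta}\le1+\tau$,

$$(1+\tau)^{-1}\le d\hat\mu_s/d\mu_s\le1+\tau.$$

*Step 4: coupling.* We use the following isoperimetric inequality [17]. If a convex body of diameter at most $D$ carries a log-concave probability density and is partitioned into measurable sets $E_1,E_2,E_3$, then

$$\mathbb P(E_3)\ge\frac{\operatorname{dist}(E_1,E_2)}D\min\{\mathbb P(E_1),\mathbb P(E_2)\}.$$

Each slice has diameter at most $6\sqrt N$. Put $\ell=6\sqrt N\tau$. For a closed subset $A$ of a slice, let $A^\ell$ be its closed $\ell$-neighbourhood in that slice. Then

$$\mu_s(A^\ell)-\mu_s(A)\ge\tau\min\{\mu_s(A),\,1-\mu_s(A^\ell)\}.$$

If the first term is the minimum, then $\mu_s(A^\ell)\ge(1+\tau)\mu_s(A)\ge\hat\mu_s(A)$. Otherwise,

$$(1+\tau)\big(1-\mu_s(A^\ell)\big)\le1-\mu_s(A)\le(1+\tau)\big(1-\hat\mu_s(A)\big).$$

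In both cases, $\hat\mu_s(A)\le\mu_s(A^\ell)$.

Let $E$ be the closed set of pairs $(x,\hat x)$ in the cube with equal coordinate sums and $\|x-\hat x\|\le\ell$. Write $E[A]=\{x:(x,\hat x)\in E\text{ for some }\hat x\in A\}$. Integrating over the slices gives, for every closed $A$,

$$\hat\mu(A)\le\mu(E[A])+2r/\sqrt{Nk}.$$

Strassen's theorem [18] states that, for closed $E$, the minimum of $\mathscr L(E^c)$ over all liftings equals $\sup_{A\text{ closed}}(\hat\mu(A)-\mu(E[A]))$. So some lifting has $\mathscr L(E)\ge1-2r/\sqrt{Nk}$.

Draw $(x,\hat x)$ from this lifting, and put $\xi=x-m$ and $\hat\xi=\hat x-\hat m$. On $E$, we have $\sum_l(\xi_l-\hat\xi_l)=r$ and $\|\xi-\hat\xi\|\le\ell+\sqrt k\,\theta\le49k\sqrt N\,\theta$. ∎

**Proof (Theorem 5.1).** Our interfaces always choose $j_i=a_i$. The next capital of copy $i$ is

$$\beta_i'(a_i')=\phi_i(\varsigma_i)+\psi_i(\hat\varsigma_i).$$

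Both relations below contain the initial pair. Measurability is automatic because all spaces are finite.

*Step 1: a relation with error $\rho\sqrt N$.* Require $y_i=\hat y_i$ and $\beta_i(a_i)\ge1$ for all $i$. Let $\phi_i=\psi_i$ be the indicator of $[K(1-\rho)/2]$. These inputs meet both conditions in (5.1).

The vectors $(\phi_i(\varsigma_i))_i$ and $(1-\psi_i(\hat\varsigma_i))_i$ have independent Bernoulli coordinates with parameters $(1-\rho)/2$ and $(1+\rho)/2$, respectively. By (2.1), the noises can be coupled so that these vectors differ with probability at most

$$\sqrt{1-(1-\rho^2)^N}\le\rho\sqrt N.$$

When they agree, every new capital equals one. For $N=1$, this gives the local $(0,\rho)$-relation.

*Step 2: the local loss rate.* For a single copy, we claim that

$$V_t\le2(1-\rho)^{t-1}\beta(a)\qquad(t\ge1).$$

The next outputs agree only if $j=a$, $\beta(a)\ge1/2$ and $\bar\phi+\bar\psi\le(1-\rho)\beta(a)$. This proves the case $t=1$. For such an input, the next capital has mean at most $(1-\rho)\beta(a)$ under every lifting. The claim follows by induction and (2.2). Together with Step 1 and (3.1), it shows that the loss rate is $\rho$.

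*Step 3: parameters for the network.* Write $\kappa=\kappa(N,\rho)$. Step 1 suffices if $\kappa\le200$. Assume $\kappa>200$, so that $200<N<1/\rho$.

Let $k$ be the largest odd integer not exceeding $(\kappa-1)/200$. Then $k\ge(\kappa-1)/600$. Put $Q=(eN/k)^k$. With $J(s)=s\log(eN/s)$,

$$\log Q\le J\Big(\frac{\kappa-1}{200}\Big)\le\frac{1+\log200}{200}\,J(\kappa-1)\le\frac1{28}\log\frac1\rho.$$

Take $r=96N\rho$, and define $\theta$ as in Lemma 5.3. Since $Q\ge eN$ and $Q\ge e^k$,

$$49k\sqrt N\,\theta\le\rho\cdot4704N^{5/2}\cdot\big(120\sqrt{N/k}\big)^k\le\rho\,Q^9Q^5\le\sqrt\rho.$$

In particular, $\theta\le1/(16k)$. The lemma gives $\xi,\hat\xi$ such that

$$\sum_l(\xi_l-\hat\xi_l)=96N\rho,\qquad\|\xi-\hat\xi\|^2\le\rho,\tag{A.10}$$

except with probability at most $192\rho\sqrt{N/k}$.

*Step 4: the relation and the bets.* Let $\mathscr R$ consist of the pairs with equal outputs for which there is $d\in[0,\infty)^N$ satisfying

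$$\|d\|\le\tfrac14,\qquad\beta_i(a_i)\ge1-d_i\quad(i\in[N]).$$

Fix such a pair. By increasing $d_1$, assume $\|d\|=1/4$. Put $n_i=d_i+2\rho$, so that $\|n\|_1\ge1/4$.

Partition $[N]$ into possibly empty blocks $I_1,\dots,I_N$ with $|I_i|\le2Nn_i/\|n\|_1$. This is possible because the integer parts of these bounds sum to at least $N$. Put $\omega_i=\|n\|_1/(32Nn_i)$, so that $\omega_i|I_i|\le1/16$, and define

$$\Phi_i=\frac{1-d_i-\rho}2+\omega_i\sum_{l\in I_i}\xi_l,\qquad\Psi_i=\frac{1-d_i-\rho}2-\omega_i\sum_{l\in I_i}\hat\xi_l.$$

These variables lie in $[0,1]$. Each of the two families is independent, because the blocks are disjoint.

Write $\Phi_i+\Psi_i=1-d_i-\rho+Z_i$. On the event (A.10),

$$\langle n,Z\rangle=3\rho\|n\|_1,\qquad\|Z\|^2\le\|\xi-\hat\xi\|^2/256\le\rho/256.$$

Since $\|n\|^2\le\|d\|^2+4\rho\|n\|_1$, it follows that

$$\|n-Z\|^2\le\|d\|^2-2\rho\|n\|_1+\rho/256\le\|d\|^2.\tag{A.11}$$

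*Step 5: rounding.* Represent $\Phi_i=q_i(\mathsf u_i)$, where $q_i:[0,1]\to[0,1]$ is its quantile function, $q_i(0)=0$, and $\mathsf u_i$ is uniform. Using independent auxiliary randomness at the atoms makes the $\mathsf u_i$ independent. Put

$$\varsigma_i=\lceil K\mathsf u_i\rceil,\qquad\phi_i(j)=K^{-1}\big\lfloor Kq_i((j-1)/K)\big\rfloor.$$

Then $\phi_i\in\mathcal F_1$ and $\phi_i(\varsigma_i)\le\Phi_i$. A telescoping sum gives $\mathbb E[\Phi_i-\phi_i(\varsigma_i)]\le2/K$. Construct $\hat\varsigma_i$ and $\psi_i$ from $\Psi_i$ in the same way. Both noise vectors are uniform on $[K]^N$, so their joint law defines a lifting.

We have $\beta_i(a_i)\ge3/4$ and

$$\bar\phi_i+\bar\psi_i\le1-d_i-\rho\le(1-\rho)\beta_i(a_i).$$

Thus the next outputs agree. By Markov's inequality, all $2N$ rounding errors are at most $\rho/2$, except with probability at most $8N/(K\rho)\le\rho$.

When this event and (A.10) both hold, $\beta_i'(a_i')\ge1-(n_i-Z_i)$ for all $i$. By (A.11), the next pair then lies in $\mathscr R$, with $d_i'=(n_i-Z_i)_+$. The total failure probability is at most

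$$192\rho\sqrt{N/k}+\rho\le C\rho\sqrt{N/\kappa}.\qquad∎$$

**Proof (Corollary 5.2).** For rational $\rho$, Theorems 4.1 and 5.1 give

$$\Delta(N,\rho)\asymp\min\Big\{1,\rho\sqrt{N/\kappa(N,\rho)}\Big\}.$$

For irrational $\rho$, use the construction with a rational $\rho'\in[\rho,\min\{2\rho,1/2\}]$. By (4.2), $\kappa(N,\rho')\asymp\kappa(N,\rho)$ uniformly in $N$, so the same estimate holds. The three cases now follow from (4.2), because $\log(eN/L)\le CL$ for $N\le\rho^{-2}$, and $\kappa(N,\rho)=1$ for $N\ge\rho^{-2}$. ∎

**Proof (Theorem 6.1).** Let $p_0$ be the scalar noise density, and let $p$ be its $N$-fold product.

*Part 1.* Since $\int|p_0'|=2$, a shift by $b_i$ changes the noise law by at most $b_i$ in total variation. This gives the local relation and $\rho_i\le b_i$.

Put $d=x_i-\hat x_i$. If $|d|\le1$, then under every lifting $d'\le4$ almost surely, and

$$\mathbb E(4-d')=4-d-b_i\le(1-b_i/5)(4-d).$$

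Induction and (2.2) give $V_{i,t}\le\frac13(1-b_i/5)^t(4-d)_+$. Hence $\rho_i\ge b_i/5$.

*Part 2.* The function $\sqrt{p_0}$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Therefore

$$\int\sqrt{p_0(s)p_0(s+a)}\,ds\ge1-\pi^2a^2/8\qquad(a\in\mathbb R).$$

By (2.1), for $u\in\mathbb R^N$,

$$\mathrm{TV}\big(p,p(\cdot+u)\big)\le\tfrac\pi2\|u\|.\tag{A.12}$$

Taking $u=b$ proves the claim.

*Part 3.* We use a Metropolis step [19] to keep the error on a line, as reflection coupling does for Brownian motions [20]. Put

$$b_*=\|b\|_\infty,\qquad u=\frac b{\pi\|b\|},\qquad\ell=\frac{b_*}{\pi\|b\|}\le1.$$

The *waiting* lifting sets $\hat\varsigma=\varsigma$. The *moving* lifting gives mass $\frac12\min\{p(\varsigma),p(\varsigma\pm u)\}\,d\varsigma$ to the pairs $(\varsigma,\varsigma\pm u)$, and puts the remaining mass of $p$ on the diagonal. It is symmetric, so both of its marginals are $p$. The two moves have equal probabilities $q/2$, and $q\ge1/2$ by (A.12).

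Both liftings preserve the form $x-\hat x=(1-s)b/b_*$. The pair lies in $G$ when $s\in[0,2]$, and initially $s=2$. We wait when $s>1$ and move when $s\le1$. Waiting gives $s'=s-b_*$. Moving gives $s'=s-b_*\pm\ell$ with probability $q/2$ each, and $s'=s-b_*$ otherwise. In particular, $s$ never exceeds $2$.

Let

$$\lambda=8b_*/\ell^2,\qquad\alpha=\lambda b_*=8\pi^2\|b\|^2<1,\qquad f(s)=(e^{\lambda s}-1)_+.$$

For $s\in[0,1]$, we have $q(\cosh\lambda\ell-1)\ge\lambda^2\ell^2/4=2\alpha$. Since $1+2\alpha\ge e^\alpha$,

$$\mathbb Ef(s')\ge e^{\lambda s}e^{-\alpha}(1+2\alpha)-1\ge f(s).$$

For $s\in(1,2]$, we have $f(s)\ge\lambda$, and so

$$f(s')\ge(1-\alpha)f(s)-\alpha\ge(1-\alpha-b_*)f(s)=(1-\gamma)f(s).$$

The function $f/f(2)$ equals one initially, is at most one on $[0,2]$, and vanishes when the pair first leaves $G$. By induction, the pair stays in $G$ for $t$ steps with probability at least $(1-\gamma)^t$. The same induction with (2.2) gives $V_t\ge(1-\gamma)^tf(s)/f(2)$ at these pairs. Hence $\rho_{\rm net}\le\gamma$. ∎
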